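# A Characterization of Sequential-Merge Facets of Infinite Group Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The sequential-merge operation of Dey and Richard combines an outer function $g$ and an inner function $h$ into an inequality $g\Diamond h$ for a group problem with more rows. They proved that $g\Diamond h$ is a facet when $g$ and $h$ are continuous piecewise linear facets satisfying monotonicity and uniqueness conditions. We replace this sufficient condition by a necessary and sufficient one. It applies to all minimal $g$ and $h$, each with any number of rows, provided that $g$ has a finite slope at the origin in the direction of the merged row. The function $g\Diamond h$ is a facet exactly when $g$ is a facet and an explicit linear system on the inner group has no nonzero bounded solution. A similar criterion holds for extreme functions.

We then decide the criterion in several situations. Let $g$ be a one-row facet with right-hand side $r_1$ and nondecreasing lifting function, and let $R_2$ be the sum of the coordinates of the inner right-hand side $r_2$. Then $g\Diamond h$ is a facet for every minimal $h$ whose jump at the origin is less than $r_1/R_2$. It is a facet for *all* minimal $h$ if and only if $r_1\ge\theta R_2$, where $\theta=q/(q+1)$ if $r_2$ has odd order $q$, and $\theta=1$ otherwise. Below this threshold the conclusion fails even for a discontinuous piecewise linear facet $h$.

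## 1 Introduction

General-purpose cutting planes for integer programs are usually derived from one constraint at a time. The group relaxations of Gomory [1969], Gomory and Johnson [1972] and Johnson [1974] allow several constraints to be used together, and their facets are the strongest inequalities that they provide. Proving that a function of several variables is a facet is difficult, and few general tools exist.

One such tool is the slope theorem of Cornuéjols and Molinaro [2013] and Basu et al. [2013], which applies to continuous piecewise linear functions with few gradients. Another is the sequential-merge operation of Dey and Richard [2010]. An inner function $h$ produces a cut from $m$ rows, this cut is added to one more row, and an outer function $g$ is applied to the sum. Their Sequential-Merge Theorem states that the resulting function $g\Diamond h$ is facet-defining if both $g$ and $h$

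- are continuous and piecewise linear,
- are facet-defining,
- are, up to scaling, the only continuous solutions of their additivity equations, and
- have nondecreasing lifting-space representations.

Dey and Richard remark that $g$ must be facet-defining, and they conjecture that the facet and uniqueness assumptions on $h$ are not always needed. The operation is reviewed in Basu et al. [2016], and Basu et al. [2018] use it to construct genuinely $n$-dimensional facets with arbitrarily many slopes.

Strong functions need not be continuous (Dey et al. [2010]) or piecewise linear (Basu et al. [2012]). For discontinuous functions, the notions of facet, weak facet and extreme function also differ (Köppe and Zhou [2021]). We are not aware of a published necessary and sufficient condition for a sequential merge to be a facet, or of a published facet theorem for merges with discontinuous inner functions.

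In this paper we give such a condition. We allow $g$ to have $k\ge1$ rows. We assume only that $g$ and $h$ are minimal and that $g$ has a finite slope at the origin in the direction of the merged row. The monotonicity assumption of Dey and Richard implies the latter property, and in their setting our operation coincides with theirs. Our results are the following.

1. The merge is a facet if and only if $g$ is a facet and a set $\mathcal K(g,h)$ of functions of the inner variables, defined by linear conditions, is $\{0\}$. Extreme merges are characterized in a similar way (Theorem 14).
2. The condition on $\mathcal K(g,h)$ holds whenever the jump of $h$ at the origin is small compared with the length of the first linear piece of $g$. The constant in this comparison is best possible (Theorem 18 and Example 23).
3. For every inner right-hand side, we find the critical length of this piece above which the condition holds for all minimal $h$, measurable or not. Below that length, it fails for a piecewise linear facet $h$ (Theorem 21).

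The Sequential-Merge Theorem follows from the case of jump zero, which also confirms the conjecture above. The third result shows that continuity of $h$ cannot simply be deleted from the hypotheses of that theorem.

Section 2 collects the facts about group problems that we need. In Section 3 we define the merge for general outer functions and compute its equality set. Section 4 contains the characterization, and Section 5 contains the explicit conditions on the inner function. Section 6 lists some open questions.

## 2 Group Approach and Equality Sets

In this section we fix notation and recall how facets are recognized from their equality sets. Let $I^n=\mathbb R^n/\mathbb Z^n$, with origin $o$. We identify functions on $I^n$ with periodic functions on $\mathbb R^n$.

**Definition 1 (Gomory and Johnson, 1972; Johnson, 1974)** *Let $r\in I^n\setminus\{o\}$. The group problem $PI(r,n)$ consists of the finitely supported functions $\nu:I^n\to\mathbb Z_+$ with $\sum_u u\,\nu(u)=r$. A function $\phi:I^n\to\mathbb R_+$ is valid if $\phi(o)=0$, $\phi(r)=1$ and $\sum_u\phi(u)\nu(u)\ge1$ for all $\nu\in PI(r,n)$. A valid function is minimal if no other valid function lies pointwise below it.* □

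For any $\phi:I^n\to\mathbb R$ we write
$$\Delta\phi(u,v)=\phi(u)+\phi(v)-\phi(u+v),\qquad E(\phi)=\{(u,v)\mid\Delta\phi(u,v)=0\}.$$
We call $\phi$ *subadditive* if $\Delta\phi\ge0$, and *symmetric* if $\phi(u)+\phi(r-u)=1$ for all $u$.

**Theorem 2 (Gomory and Johnson, 1972)** *A function $\phi:I^n\to\mathbb R_+$ with $\phi(o)=0$ is minimal if and only if it is subadditive and symmetric. Every valid symmetric function is minimal.* □

In particular, a minimal function satisfies $0\le\phi\le1$ and $0\le\Delta\phi\le2$. For a valid $\phi$, let $P(\phi)$ be the set of $\nu\in PI(r,n)$ with $\sum_u\phi(u)\nu(u)=1$.

**Definition 3** *A valid function $\phi$ is*

1. *a facet if the only valid $\psi$ with $P(\psi)\supseteq P(\phi)$ is $\phi$;*
2. *a weak facet if no valid $\psi$ has $P(\psi)\supsetneq P(\phi)$;*
3. *extreme if it is not a proper convex combination of two distinct valid functions.* □

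This is the terminology of Köppe and Zhou [2021]. The facet-defining inequalities of Dey and Richard [2010] are the weak facets. Functions of all three kinds are minimal; see Basu et al. [2016].

For a minimal $\phi$, we denote by $\mathcal F(\phi)$ the set of minimal functions $\psi$ with $E(\psi)\supseteq E(\phi)$. The next result is the Facet Theorem of Gomory and Johnson [2003], in the two-sided form given for one row by Köppe and Zhou [2021]. We include the short proof for any number of rows.

**Proposition 4** *Let $\phi$ be minimal. A valid function $\psi$ satisfies $P(\psi)\supseteq P(\phi)$ if and only if $\psi\in\mathcal F(\phi)$. Consequently:*

1. *$\phi$ is a facet if and only if $\mathcal F(\phi)=\{\phi\}$.*
2. *$\phi$ is a weak facet if and only if $E(\psi)=E(\phi)$ for all $\psi\in\mathcal F(\phi)$.*
3. *If $\phi$ is a proper convex combination of two valid functions, both belong to $\mathcal F(\phi)$.*

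**Proof:** Suppose that $P(\psi)\supseteq P(\phi)$. The points $u$ and $r-u$ form a solution in $P(\phi)$, so $\psi$ is symmetric and hence minimal. If $(u,v)\in E(\phi)$, the points $u$, $v$ and $r-u-v$ form a solution in $P(\phi)$. Symmetry of $\psi$ then gives $(u,v)\in E(\psi)$.

Conversely, let $\psi\in\mathcal F(\phi)$, and list the points of a solution in $P(\phi)$ with multiplicity as $u_1,\dots,u_N$. Since $\sum_i\phi(u_i)=\phi(\sum_iu_i)$, each pair $(u_1+\dots+u_{j-1},u_j)$ lies in $E(\phi)$, and hence in $E(\psi)$. Thus $\sum_i\psi(u_i)=\psi(r)=1$.

Parts 1 and 2 follow at once. For part 3, a solution that is tight for $\phi$ is tight for both functions in the combination. □

Facets are therefore both weak facets and extreme. We will also use the following elementary facts.

**Proposition 5** *Let $\Psi:I^n\to\mathbb R$ be bounded.*

1. *If $\Psi$ is subadditive, then $\Psi\ge0$.*
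2. *If $\Delta\Psi(y,z)=0$ for all $y$, then $\Psi(z)=0$.*
3. *If $\Psi$ is subadditive and $E(\Psi)\supseteq E(\phi)$ for a minimal $\phi$, then $\Psi=\Psi(r)\psi$ for some $\psi\in\mathcal F(\phi)$.*

**Proof:** For all $N\ge1$ we have $\Psi(Nu)\le N\Psi(u)$ in part 1, and $\Psi(Nz)=N\Psi(z)$ in part 2. Both parts follow from boundedness. In part 3, $\Psi(o)=0$ and $\Psi(u)+\Psi(r-u)=\Psi(r)$ for all $u$. If $\Psi(r)=0$, then $\Psi=0$ by part 1 and we take $\psi=\phi$. Otherwise Theorem 2 applies to $\Psi/\Psi(r)$. □

Finally, a nonnegative function $\alpha$ on an interval $[0,b]$ is linear if $\alpha(s+t)=\alpha(s)+\alpha(t)$ whenever $s,t,s+t\in[0,b]$; see Aczél [1966].

## 3 Sequential-Merge Inequalities with General Outer Functions

In this section we extend the sequential-merge operation and determine the equalities that it satisfies. From now on, $g$ is minimal for $PI(r_1,k)$, $h$ is minimal for $PI(r_2,m)$, and $r=(r_1,r_2)$. Right-hand sides are represented with coordinates in $[0,1)$. Let $R_2>0$ be the sum of the coordinates of $r_2$, and let $e\in\mathbb R^k$ be the unit vector of the outer row to which the inner cut is added.

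The *lifting-space representation* of $h$ (Richard et al. [2009], Dey and Richard [2010]) is
$$H(y)=[h]_{r_2}(y)=\sum_{i=1}^m y_i-R_2h(y),\qquad y\in\mathbb R^m.$$
Its value modulo 1 depends only on the class of $y$ in $I^m$. We have $H(0)=0$, $H(y)+H(r_2-y)=0$, and
$$H(y+y')=H(y)+H(y')+\sigma(y,y'),\qquad\text{where }\ \sigma=R_2\Delta h\ge0.\tag{1}$$

The behavior of $g$ along the direction $e$ enters through three quantities.

**Definition 6** *The slope of $g$ is $c(g)=\sup_{t>0}g(te)/t$. We call $g$ admissible if $c(g)<\infty$. In that case we put*
$$\omega_g(t)=c(g)\,t-g(te)\quad(t\ge0),\qquad \ell(g)=\sup\{t\ge0\mid\omega_g(t)=0\}.$$ □

Thus $\ell(g)\in[0,\infty]$ is the length of the first linear piece of $t\mapsto g(te)$. Admissible functions need not be continuous.

**Proposition 7** *If $g$ is admissible, then:*

1. *$c(g)=\lim_{t\downarrow0}g(te)/t$.*
2. *$\omega_g$ is nonnegative and nondecreasing.*
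3. *If $\ell(g)>0$, then every $\gamma\in\mathcal F(g)$ is admissible, and $\omega_\gamma$ vanishes wherever $\omega_g$ does.*

*Moreover, for any minimal $g$ with $k=1$:*

4. *The function $[g]_{r_1}(x)=x-r_1g(x)$ is nondecreasing if and only if $c(g)=1/r_1$. In this case $\omega_g=[g]_{r_1}/r_1$ on $[0,\infty)$, and the zero set of $\omega_g$ is $[0,r_1]$.*

**Proof:**

1. For $s,t>0$, write $s=Nt+t'$ with $N\in\mathbb Z_+$ and $0\le t'<t$. Subadditivity gives $g(se)\le s\,g(te)/t+c(g)t$. Hence $\liminf_{t\downarrow0}g(te)/t\ge g(se)/s$ for every $s>0$.

2. The function $\omega_g$ is nonnegative by definition, and it is superadditive because $g$ is subadditive. It is therefore nondecreasing.

3. The zero set $Z$ of $\omega_g$ is a nondegenerate interval with left endpoint $0$. If $s,t,s+t\in Z$, then $(se,te)\in E(g)\subseteq E(\gamma)$. Hence there is a constant $c'$ with $\gamma(te)=c't$ on $Z$. For any $t>0$ and large $N$ we get $\gamma(te)\le N\gamma(te/N)=c't$. Thus $c(\gamma)=c'$ and $\omega_\gamma=0$ on $Z$.

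4. We have $[g]_{r_1}(x+t)-[g]_{r_1}(x)\ge t-r_1g(t)$, with equality at $x=0$. Monotonicity is thus equivalent to $c(g)\le1/r_1$. The reverse inequality always holds, because $g(r_1)=1$. If $c(g)=1/r_1$, then $\omega_g(r_1)=0$, while $\omega_g(t)\ge t/r_1-1>0$ for $t>r_1$. □

**Definition 8 (Sequential-merge inequality)** *For admissible $g$, define on $I^k\times I^m$*
$$\Phi_g(x,y)=g\big(x+H(y)e\big)+c(g)R_2\,h(y),\qquad g\Diamond h=\frac{\Phi_g}{1+c(g)R_2}.$$ □

When $k=1$ and $[g]_{r_1}$ is nondecreasing, Proposition 7 gives
$$g\Diamond h(x,y)=\frac{r_1\,g(x+H(y))+R_2\,h(y)}{r_1+R_2}.\tag{2}$$
This is the function of Dey and Richard [2010, Proposition 21]. Note that $\Phi_g(x,o)=g(x)$ and $g(r_1)=1$, so distinct outer functions give distinct merges.

Most of our computations rest on one identity. Given points $(x,y)$ and $(x',y')$, write
$$u=x+H(y)e,\qquad u'=x'+H(y')e,\qquad\sigma=\sigma(y,y').$$
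For fixed $y$ and $y'$, the points $u$ and $u'$ range freely over $I^k$. Let $\Psi(x,y)=\gamma(x+H(y)e)+A(y)$, where $\gamma:I^k\to\mathbb R$ and $A:I^m\to\mathbb R$ are arbitrary. By (1), the argument of $\gamma$ at the sum of the two points is $u+u'+\sigma e$. Therefore
$$\Delta\Psi\big((x,y),(x',y')\big)=\Delta\gamma(u,u')+\Delta\gamma(u+u',\sigma e)+\Delta A(y,y')-\gamma(\sigma e).\tag{3}$$
In particular,
$$\Delta\Phi_g\big((x,y),(x',y')\big)=\Delta g(u,u')+\Delta g(u+u',\sigma e)+\omega_g(\sigma).\tag{4}$$

**Proposition 9** *If $g$ is admissible, then $g\Diamond h$ is minimal for $PI(r,k+m)$. A pair of points belongs to $E(g\Diamond h)$ if and only if*
$$(u,u')\in E(g),\qquad(u+u',\sigma e)\in E(g),\qquad\omega_g(\sigma)=0.$$

**Proof:** The three terms in (4) are nonnegative. This gives subadditivity and the description of the equality set. Replacing $(x,y)$ by $r-(x,y)$ replaces $u$ by $r_1-u$, so $g\Diamond h$ is symmetric. It is also nonnegative and vanishes at the origin, so Theorem 2 applies. □

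The next proposition explains the weight $c(g)R_2$ in Definition 8. For continuous $h$, it shows that admissibility is unavoidable and that no other weight gives an extreme function.

**Proposition 10** *Let $g$ be minimal, not necessarily admissible. For $w\ge0$, let*
$$f_w(x,y)=\frac{g(x+H(y)e)+w\,h(y)}{1+w}.$$

1. *$f_w$ is valid if and only if $g(te)\le wt/R_2$ for every value $t$ taken by $\sigma$.*
2. *If $h$ is continuous, then $f_w$ is valid if and only if $w\ge c(g)R_2$.*
3. *If $w>c(g)R_2$, then $f_w$ is not extreme.*

**Proof:** The function $f_w$ is symmetric, so it is valid if and only if it is subadditive. Apply (3) with $\gamma=g$ and $A=wh$. The first two terms are nonnegative and vanish for $u=u'=o$, which proves part 1.

If $h$ is continuous, the values of $\sigma$ fill an interval $[0,b]$ with $b\ge\sigma(r_2,-r_2)>0$. By subadditivity of $g$, the inequality in part 1 then holds on $[0,b]$ if and only if it holds for all $t\ge0$. This proves part 2.

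In part 3, $f_w$ is a proper convex combination of the distinct minimal functions $g\Diamond h$ and $(x,y)\mapsto h(y)$. □

In particular, for continuous $h$, the right-hand side of (2) is valid only if $[g]_{r_1}$ is nondecreasing.

## 4 Facet-defining Sequential-Merge Inequalities for $PI(r,k+m)$

In this section we characterize the merges that are facets and those that are extreme. Throughout, $g$ is admissible.

Dey and Richard [2010] use the fact that each equality of $h$ yields an equality of $g\Diamond h$. Proposition 9 shows more: a pair on which $h$ is *strictly* subadditive also yields an equality of $g\Diamond h$, as long as its slack fits into the first linear piece of $g$. We record these pairs in the following definition.

**Definition 11** *Let*
$$T=\{(y,y')\in I^m\times I^m\mid\omega_g(\sigma(y,y'))=0\}.$$
*We denote by $\mathcal K=\mathcal K(g,h)$ the set of bounded functions $K:I^m\to\mathbb R$ such that*
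$$\Delta K(y,y')=0\ \text{ on }T,\qquad\Delta K(y,y')\ge-\omega_g(\sigma(y,y'))\ \text{ outside }T.$$ □

We always have $E(h)\subseteq T$. In the setting of (2), $T$ is the set of pairs with $\Delta h(y,y')\le r_1/R_2$.

We first show that every member of $\mathcal F(g\Diamond h)$ splits into an outer part and an inner part. The splitting along the set $\{(-H(y)e,y)\}$ follows Dey and Richard [2010, Proposition 29], who call this set the support of the merge.

**Proposition 12** *Every $\psi\in\mathcal F(g\Diamond h)$ can be written as*
$$\psi(x,y)=a\,\gamma(x+H(y)e)+A(y),$$
*where $a=\psi(r_1,o)\in[0,1]$, $\gamma\in\mathcal F(g)$ and $A(y)=\psi(-H(y)e,y)$. Moreover,*
$$\Delta A(y,y')\ge a\,\gamma(\sigma(y,y')e),\quad\text{with equality on }T.\tag{5}$$
*If $\gamma=g$, then $\psi(x,y)=a\Phi_g(x,y)+K(y)$ for some $K\in\mathcal K$.*

**Proof:** Proposition 9 with $y=y'=o$ shows that the bounded subadditive function $\psi(\cdot,o)$ satisfies all equalities of $g$. By Proposition 5, it equals $a\gamma$ for some $\gamma\in\mathcal F(g)$.

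For all $v\in I^k$ and $y\in I^m$, the points $(v,o)$ and $(-H(y)e,y)$ form a pair in $E(g\Diamond h)$, since $u'=o$ and $\sigma=0$ for this pair. Taking $v=x+H(y)e$ gives the stated form of $\psi$.

Now take $u=u'=o$ in (3). The slack of $\psi$ at this pair is $\Delta A(y,y')-a\gamma(\sigma e)$, which must be nonnegative. If $(y,y')\in T$, the pair lies in $E(g\Diamond h)$, so this slack is zero. This proves (5).

Finally, let $\gamma=g$ and put $K=A-a\,c(g)R_2h$. By (5), $\Delta K\ge-a\,\omega_g(\sigma)\ge-\omega_g(\sigma)$, and $\Delta K=0$ on $T$. Hence $K\in\mathcal K$. □

Next we construct members of $\mathcal F(g\Diamond h)$ from each of the two parts.

**Proposition 13**

1. *If $K\in\mathcal K$, then $\Phi_g(x,y)+K(y)$ is a positive multiple of a function $\psi_K\in\mathcal F(g\Diamond h)$. If $K\ne0$, then $\psi_K\ne g\Diamond h$.*
2. *If $\ell(g)>0$ and $\gamma\in\mathcal F(g)$, then $\gamma\Diamond h\in\mathcal F(g\Diamond h)$.*
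3. *If $T=E(h)$, then $h\in\mathcal K$. This is the case when $\ell(g)=0$.*

**Proof:**

1. By (4), the slack of $\Phi_g+K$ is
$$\Delta g(u,u')+\Delta g(u+u',\sigma e)+\big(\omega_g(\sigma)+\Delta K(y,y')\big).$$
It is nonnegative, and it vanishes on $E(g\Diamond h)$. Since $(o,o)\in T$, we have $K(o)=0$, so $\Phi_g+K$ restricts to $g$ on $y=o$. In particular it is not the zero function, and Proposition 5 gives $\psi_K$. If $\psi_K=g\Diamond h$, then $\Phi_g+K=\beta\Phi_g$ for some $\beta$. Setting $y=o$ gives $\beta=1$, and so $K=0$.

2. By Proposition 7, $\gamma$ is admissible and $\omega_\gamma$ vanishes wherever $\omega_g$ does. The three conditions of Proposition 9 for $g$ therefore imply those for $\gamma$.

3. The first claim holds because $\Delta h\ge0$. If $\ell(g)=0$, then $\omega_g$ vanishes only at $0$, so $T=E(h)$. □

We can now prove the main result.

**Theorem 14 (Exact Sequential-Merge Theorem)** *Let $g$ be minimal and admissible for $PI(r_1,k)$, and let $h$ be minimal for $PI(r_2,m)$.*

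1. *$g\Diamond h$ is a facet of $PI(r,k+m)$ if and only if $g$ is a facet and $\mathcal K(g,h)=\{0\}$.*
2. *$g\Diamond h$ is extreme if and only if $g$ is extreme and the only bounded $K:I^m\to\mathbb R$ satisfying*
$$|\Delta K(y,y')|\le\omega_g\big(R_2\Delta h(y,y')\big)\quad\text{for all }y,y'\tag{6}$$
*is $K=0$.*

**Proof:** Write $f=g\Diamond h$.

1. Suppose that $g$ is a facet and $\mathcal K=\{0\}$, and let $\psi\in\mathcal F(f)$. In Proposition 12 we must have $\gamma=g$, and then $K=0$. Thus $\psi=a\Phi_g$, and $\psi(r)=1$ gives $\psi=f$. By Proposition 4, $f$ is a facet.

   Conversely, suppose that $f$ is a facet. Part 1 of Proposition 13 gives $\mathcal K=\{0\}$, and part 3 then gives $\ell(g)>0$. By part 2, every $\gamma\in\mathcal F(g)$ satisfies $\gamma\Diamond h=f$, and hence $\gamma=g$. Thus $g$ is a facet.

2. For bounded $K$, condition (6) says that both $K$ and $-K$ belong to $\mathcal K$.

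   Suppose that $g$ is extreme and that (6) has no nonzero bounded solution. Since the valid functions form a convex set, it suffices to consider a representation $f=(\psi_1+\psi_2)/2$ with $\psi_1,\psi_2$ valid. Both belong to $\mathcal F(f)$. Let $a_i$ and $\gamma_i$ be given by Proposition 12. Restricting to $y=o$ and evaluating at $x=r_1$, we obtain
$$a_1\gamma_1+a_2\gamma_2=(a_1+a_2)\,g,\qquad a_1+a_2=\frac{2}{1+c(g)R_2}.$$
As $g$ is extreme, $\gamma_i=g$ whenever $a_i>0$. If $a_i=0$, we may choose $\gamma_i=g$. Hence $\psi_i=a_i\Phi_g+K_i$ with $K_i\in\mathcal K$. Adding these two equations gives $K_1+K_2=0$, so $K_1$ satisfies (6). Thus $K_1=K_2=0$, and $\psi_i(r)=1$ gives $\psi_1=\psi_2=f$.

   For the converse, suppose first that a bounded $K\ne0$ satisfies (6). Then $\Phi_g$ is the average of $\Phi_g+K$ and $\Phi_g-K$. By Proposition 13, $f$ is a proper convex combination of $\psi_K$ and $\psi_{-K}$, both different from $f$. So $f$ is not extreme.

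   Suppose next that $g=(g_1+g_2)/2$ with distinct valid $g_1,g_2$. These functions are minimal by Proposition 4, and admissible because $g_i\le2g$. Part 1 of Proposition 7 gives $c(g)=(c(g_1)+c(g_2))/2$, so $\Phi_g=(\Phi_{g_1}+\Phi_{g_2})/2$. Hence $f$ is a proper convex combination of the distinct minimal functions $g_1\Diamond h$ and $g_2\Diamond h$. □

Theorem 14 also covers the case where several rows of $g$ each receive an inner function on a separate block of variables, provided that $g$ is admissible in each of these directions. Indeed, one merge multiplies the slope and the function $\omega$ in the other outer directions by a positive constant, and this only rescales the corresponding sets $\mathcal K$. By induction, the final function is a facet if and only if $g$ is a facet and each of the sets $\mathcal K$, computed from $g$ itself, is $\{0\}$.

When the inner function is a facet, the criterion reduces to the existence of a single pair with small positive slack.

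**Corollary 15** *Let $g$ be minimal and admissible, and let $h$ be minimal.*

1. *If $T=E(h)$, then $g\Diamond h$ is not a weak facet.*
2. *If all nonzero values of $\sigma$ are at least some $\sigma_0>\ell(g)$, then $g\Diamond h$ is neither a weak facet nor extreme.*
3. *If $h$ is a facet, then $g\Diamond h$ is a facet if and only if $g$ is a facet and $T\ne E(h)$.*

**Proof:**

1. By Proposition 9, the minimal function $(x,y)\mapsto h(y)$ satisfies every equality of $g\Diamond h$. It is also additive on the pair $(r_1,o),(-r_1,o)$, whereas $g\Diamond h$ is not. Apply Proposition 4.

2. Here $\omega_g(\sigma_0)>0$ and $T=E(h)$, so part 1 applies. Since $\Delta h\le2$, the function $K=\frac12\omega_g(\sigma_0)h$ satisfies (6).

3. Necessity follows from part 1 and Theorem 14. For sufficiency, let $K\in\mathcal K$. The function $c(g)R_2h+K$ has slack at least $c(g)\sigma-\omega_g(\sigma)=g(\sigma e)\ge0$, and it is additive on $E(h)$. As $h$ is a facet, Proposition 5 shows that it is a multiple of $h$. Hence $K=\beta h$ for some real $\beta$. A pair in $T\setminus E(h)$ forces $\beta=0$, and Theorem 14 applies. □

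## 5 Rigid Inner Functions

In this section we give explicit conditions under which $\mathcal K(g,h)=\{0\}$, and we show that they are sharp. They imply the following stronger property, which also lets us treat weak facets. The outer function $g$ is still assumed to be admissible.

**Definition 16** *The function $h$ is rigid for $g$ if the only bounded $K:I^m\to\mathbb R$ with $\Delta K=0$ on $T$ is $K=0$.* □

**Proposition 17** *If $h$ is rigid for $g$, then $\mathcal F(g\Diamond h)=\{\gamma\Diamond h\mid\gamma\in\mathcal F(g)\}$. Moreover, $g\Diamond h$ is a facet, a weak facet or extreme if and only if $g$ has the same property.*

**Proof:** Rigidity gives $\mathcal K=\{0\}$, so the claims on facets and extreme functions follow from Theorem 14. Proposition 13 gives $\ell(g)>0$ and the inclusion $\supseteq$.

Let $\psi\in\mathcal F(g\Diamond h)$, and take $a$, $\gamma$ and $A$ from Proposition 12. By Proposition 7, $\gamma$ is admissible, so we may put $K=A-a\,c(\gamma)R_2h$. On $T$, relation (5) and Proposition 7 give $\Delta K=-a\,\omega_\gamma(\sigma)=0$. Hence $K=0$, so $\psi=a\Phi_\gamma$ and therefore $\psi=\gamma\Diamond h$.

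For weak facets it remains to show, for $\gamma\in\mathcal F(g)$, that $E(\gamma\Diamond h)=E(g\Diamond h)$ if and only if $E(\gamma)=E(g)$. One direction follows by restricting to $y=y'=o$. For the other, note that $g\in\mathcal F(\gamma)$ and $\ell(\gamma)\ge\ell(g)>0$. Part 2 of Proposition 13 then applies with $g$ and $\gamma$ exchanged. □

Our first condition is local. Define the *jump* of $h$ by
$$J(h)=\limsup_{z\to o}h(z)\in[0,1].$$
Continuous functions have $J(h)=0$. Below we use that $I^m$ is *divisible*, meaning that $NI^m=I^m$ for every integer $N\ge1$. In particular, $I^m$ has no nontrivial finite quotient.

**Theorem 18 (Jump Theorem)** *Let $g$ be minimal and admissible, and let $h$ be minimal. If $R_2J(h)<\ell(g)$, then $h$ is rigid for $g$.*

**Proof:** Choose real numbers $\kappa$ and $\tau$ with $J(h)<\kappa<\tau<\ell(g)/R_2$. Let $K$ be bounded with $\Delta K=0$ on $T$. Then $\Delta K=0$ wherever $\Delta h\le\tau$. Let $\Pi$ be the group of periods of $K$, that is, of all $z$ with $K(y+z)=K(y)$ for all $y$. We show that $\Pi$ has finite index.

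Choose a neighborhood $U$ of $o$ on which $h\le\kappa$. Partition $I^m$ into finitely many sets $C$ with $C-C\subseteq U$. Refine this partition according to the values of $h$, so that it remains finite and $h$ varies by at most $\tau-\kappa$ on each cell.

Let $v$ and $v'$ lie in the same cell, and put $z=v'-v$. Then $h(z)\le\kappa$ and $h(-z)\le\kappa$, so $\Delta h(v,z)\le\tau$ and $\Delta h(v',-z)\le\tau$. Hence
$$K(z)=K(v')-K(v)=-K(-z).\tag{7}$$
Now let $y\in I^m$ be arbitrary. There are two cases.

1. If $h(y)\le h(y+z)$, then $\Delta h(y,z)\le\kappa$, so $K(y+z)=K(y)+K(z)$.
2. If $h(y)>h(y+z)$, then $\Delta h(y+z,-z)\le\kappa$, so $K(y+z)=K(y)-K(-z)$. By (7), this again equals $K(y)+K(z)$.

Proposition 5 gives $K(z)=0$, and so $z\in\Pi$. Each cell therefore lies in one coset of $\Pi$, and $I^m/\Pi$ is finite. It follows that $\Pi=I^m$. Thus $K$ is constant, and $K(o)=0$ because $(o,o)\in T$. □

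To see how far this result can go, we need minimal functions without small positive slacks. For $\frac12\le\rho<1$, define on $I^1$
$$\lambda_\rho(y)=\begin{cases}y/\rho&0\le y\le\rho,\\[2pt](y-\tfrac12)/\rho&\rho<y<1.\end{cases}$$
This is the strong fractional cut of Letchford and Lodi [2002]. It belongs to a family shown to be extreme by Dey et al. [2010]. We compose it with an integer combination of the rows, as in the aggregation construction of Dey and Richard [2008], and verify directly the properties that we use.

**Proposition 19** *Let $d\in\mathbb Z^m$ and $\chi(y)=d^\top y \bmod 1$, and suppose that $\rho=\chi(r_2)\in[\frac12,1)$. Then $\lambda_\rho\circ\chi$ is a facet of $PI(r_2,m)$, and all its nonzero slacks are at least $1/(2\rho)$.*

**Proof:** Let $L(y)=y-\rho\lambda_\rho(y)$ for $y\in\mathbb R$. Then $L(y)=\lfloor y\rfloor$ if the fractional part of $y$ is at most $\rho$, and $L(y)=\lfloor y\rfloor+\frac12$ otherwise. In particular $L$ is nondecreasing.

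It suffices to check superadditivity of $L$ for $y,y'\in[0,1)$. If at most one of them exceeds $\rho$, it follows from monotonicity. If both do, then $y+y'>1$ and $L(y+y')\ge1=L(y)+L(y')$. Hence $\rho\,\Delta\lambda_\rho$ takes values in $\frac12\mathbb Z_+$. Symmetry of $\lambda_\rho$ is immediate from its formula. Thus $\lambda_\rho$ and $\lambda_\rho\circ\chi$ are minimal, and the bound on the slacks holds.

Let $\psi\in\mathcal F(\lambda_\rho)$. The equalities with $y,y',y+y'\in[0,\rho]$ give $\psi(y)=y/\rho$ on $[0,\rho]$. If $\rho<y<y+t<1$, then $t<\rho$ and $(y,t)\in E(\lambda_\rho)$. Hence $\psi-\lambda_\rho$ is constant on $(\rho,1)$. Symmetry at $(1+\rho)/2$ shows that this constant is zero. So $\lambda_\rho$ is a facet.

Finally, let $\psi\in\mathcal F(\lambda_\rho\circ\chi)$. For $z\in\ker\chi$, every pair $(y,z)$ lies in $E(\psi)$. By Proposition 5, $z$ is a period of $\psi$. Since $\chi$ is onto, $\psi=\psi'\circ\chi$ with $\psi'\in\mathcal F(\lambda_\rho)$. Hence $\psi=\lambda_\rho\circ\chi$. □

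Let $q$ be the order of $r_2$ in the group $I^m$, and define
$$\theta=\theta(r_2)=\begin{cases}\dfrac{q}{q+1}&\text{if $q$ is finite and odd},\\[8pt]1&\text{if $q$ is even or infinite}.\end{cases}$$
The next lemma shows that the pairs with slack at most $\theta$ always force $K=0$, with no regularity assumption on $h$.

**Lemma 20** *Let $h$ be minimal for $PI(r_2,m)$. If $K:I^m\to\mathbb R$ is bounded and $\Delta K=0$ wherever $\Delta h\le\theta$, then $K=0$.*

**Proof:** Write $b=r_2$ and $s=K(b)$. Since $E(K)\supseteq E(h)$, we have $K(o)=0$ and
$$K(y)+K(b-y)=s\quad\text{for all }y.\tag{8}$$
Replacing $K$ by $-K$ if necessary, we assume that $s\ge0$. The proof has four steps.

*Step 1: two possible values for $K(y)+K(z)$.* We have $2-h(2b)\le2\theta$. This is clear if $\theta=1$. If $q$ is odd, then $b=\frac{q+1}{2}(2b)$, so subadditivity gives $h(2b)\ge2/(q+1)$, as required.

By symmetry and subadditivity of $h$, all $y$ and $z$ satisfy
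$$\Delta h(y,z)+\Delta h(b-y,b-z)=2-h(y+z)-h(2b-y-z)\le2-h(2b)\le2\theta.$$
So $K$ is additive on at least one of the pairs $(y,z)$ and $(b-y,b-z)$. By (8), additivity on the second pair reads $2s-K(y)-K(z)=s-K(y+z-b)$. Therefore
$$K(y)+K(z)\in\{K(y+z),\ s+K(y+z-b)\}\quad\text{for all }y,z.\tag{9}$$

*Step 2: the range of $K$.* Taking $z=y$ in (9) gives $2K(y)\ge\inf K$ for every $y$. Hence $\inf K\ge0$, and (8) gives $0\le K\le s$. If $s=0$, we are done. Otherwise we scale $K$ so that $s=1$, and we derive a contradiction.

*Step 3: $K$ is a homomorphism modulo 1.* Let $p=1+K(-b)\ge1$. Applying (9) to the pair $(z,-z)$ gives $K(z)+K(-z)\in\{0,p\}$. Applying (9) to the pair $(y+z,b-y)$ and using (8) gives
$$K(y+z)+1-K(y)\in\{1-K(-z),\ 1+K(z)\}.$$
This means that $\Delta K(y,z)$ equals $K(z)+K(-z)$ or $0$. Thus $\Delta K$ takes only the values $0$ and $p$.

Consequently $K \bmod p$ is a homomorphism from $I^m$ to the circle $\mathbb R/p\mathbb Z$. Suppose that $p>1$. Since $K(b)=1$, the image is nontrivial. It is then infinite, because $I^m$ has no nontrivial finite quotient, and hence it is dense in the circle. But it misses the arc $(1,p)$, since $0\le K\le1$. This contradiction shows that $p=1$. Therefore
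$$K(-b)=0\qquad\text{and}\qquad\Delta K(y,z)\in\{0,1\}\ \text{ for all }y,z.$$

*Step 4: the contradiction.* If $q$ is finite, then $b=(q-1)(-b)$. As $K$ is subadditive, we get $1=K(b)\le(q-1)K(-b)=0$, which is impossible.

If $q$ is infinite, then $\theta=1$. Wherever $\Delta K=1$, the hypothesis forces $\Delta h>1$. Hence $h-K$ is bounded and subadditive, and $h\ge K$ by Proposition 5. Both functions are symmetric, so $h=K$. Then $\Delta h(b,-b)=\Delta K(b,-b)=1$, which contradicts the hypothesis. □

**Theorem 21 (Threshold Theorem)** *Let $g$ be minimal and admissible for $PI(r_1,k)$, let $r_2\in I^m\setminus\{o\}$, and let $\theta=\theta(r_2)$.*

1. *If $\omega_g(\theta R_2)=0$, and in particular if $\ell(g)>\theta R_2$, then every minimal function $h$ for $PI(r_2,m)$ is rigid for $g$.*
2. *If $\ell(g)<\theta R_2$, then there is a discontinuous piecewise linear facet $h$ of $PI(r_2,m)$ such that $g\Diamond h$ is neither a weak facet nor extreme.*

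**Proof:** In part 1, $T$ contains all pairs with $\Delta h\le\theta$, so Lemma 20 applies.

For part 2, the numbers $d^\top r_2\bmod1$ with $d\in\mathbb Z^m$ form a subgroup of $I^1$. It is cyclic of order $q$ if $q$ is finite, and it is dense otherwise. We choose $\rho\in[\frac12,1)$ in this subgroup as follows.

- If $q$ is even, take $\rho=\frac12$.
- If $q$ is odd, take $\rho=(q+1)/(2q)$.
- If $q$ is infinite, take $\rho>\frac12$ so close to $\frac12$ that $R_2/(2\rho)>\ell(g)$.

In the first two cases $1/(2\rho)=\theta$. In all three cases, therefore, $\sigma_0=R_2/(2\rho)$ exceeds $\ell(g)$. Let $h$ be the facet of Proposition 19. All nonzero values of $\sigma$ are at least $\sigma_0$, and Corollary 15 completes the proof. □

We now state what these results say about the original operation (2).

**Corollary 22** *Let $g$ be minimal for $PI(r_1,1)$ with $[g]_{r_1}$ nondecreasing.*

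1. *Let $h$ be minimal for $PI(r_2,m)$, and suppose that $r_1>J(h)R_2$ or $r_1\ge\theta(r_2)R_2$. Then $g\Diamond h$ is a facet, a weak facet or extreme if and only if $g$ has the same property.*
2. *If $g$ and $h$ are facets, then $g\Diamond h$ is a facet if and only if $0<\Delta h(y,y')\le r_1/R_2$ for some $y,y'$.*
3. *If $g$ is a facet, then $g\Diamond h$ is a facet for every minimal function $h$ for $PI(r_2,m)$ if and only if $r_1\ge\theta(r_2)R_2$.*

*Parts 2 and 3 remain true if "$g\Diamond h$ is a facet" is replaced by "$g\Diamond h$ is a weak facet".*

**Proof:** By Proposition 7, $g$ is admissible and the zero set of $\omega_g$ is $[0,r_1]$. Part 1 follows from Proposition 17 and Theorems 18 and 21. Part 2 follows from Corollary 15. Part 3 follows from part 1 and Theorem 21. In the negative cases of parts 2 and 3, these results show that the merge is not even a weak facet. □

Part 1 with $J(h)=0$ contains the Sequential-Merge Theorem of Dey and Richard [2010, Theorem 32]. We close this section with three illustrations.

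**Example 23** Let $\xi_\rho$ be the Gomory mixed integer cut, equal to $x/\rho$ on $[0,\rho]$ and to $(1-x)/(1-\rho)$ on $[\rho,1]$. It is a facet (Gomory and Johnson [2003]), and $[\xi_\rho]_\rho$ is nondecreasing. Take $g=\xi_{r_1}$, $m=1$ and $r_2=\frac12$.

1. *The inner function need not be a facet.* The minimal function $h(y)=\frac12\xi_{1/2}(y)+\frac12\xi_{1/2}(3y)$ is not extreme. It is not a weak facet either, because $E(h)\subseteq E(\xi_{1/2})$ and the pair $(\frac16,\frac16)$ lies only in the second set. Since $h$ is continuous, $g\Diamond h$ is a facet for every $r_1$. This confirms the conjecture of Dey and Richard.

2. *The merge of two facets need not be a facet.* Let $h=\lambda_{1/2}$, a piecewise linear facet whose lifting-space representation is nondecreasing. Its nonzero slacks are at least $1$. By Corollaries 15 and 22, $g\Diamond h$ is a facet if and only if $r_1\ge\frac12$. For $r_1=\frac13$, in the notation of Proposition 10,
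$$g\Diamond h=f_{3/2}=\tfrac7{10}f_{3/4}+\tfrac3{10}h.$$
Here $f_{3/4}$ is valid, because $\sigma$ takes values in $\{0,\frac12,1\}$, $g(\frac12)=\frac34$ and $g(1)=0$.

3. *The constant in Theorem 18 is sharp for every positive jump.* For $0<\beta\le1$, let $h=\beta\lambda_{1/2}+(1-\beta)\xi_{1/2}$, so that $J(h)=\beta$. If $r_1>\beta/2$, then $g\Diamond h$ is a facet. Suppose that $r_1<\beta/2$. Wherever $\Delta\lambda_{1/2}\ne0$, we have $\sigma\ge\beta/2$. Hence $K=\frac12\omega_g(\beta/2)\lambda_{1/2}$ is a nonzero solution of (6), and $g\Diamond h$ is not extreme. □

## 6 Conclusion

For minimal functions $g$ and $h$ with $g$ admissible, we characterized when the sequential merge is a facet and when it is extreme. The outer function must have the corresponding property itself. For the inner function, what matters is whether it has enough pairs of small slack. This is guaranteed when its jump at the origin is less than $\ell(g)/R_2$. It is guaranteed for all minimal inner functions when $\ell(g)>\theta(r_2)R_2$, and this threshold cannot be lowered.

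Several questions remain. We have decided whether the merge is a weak facet when $h$ is rigid for $g$ and in the cases settled by Corollary 15, but we have no general criterion for that notion. The system defining $\mathcal K(g,h)$ is infinite, and it would be useful to identify classes of discontinuous piecewise linear functions for which it reduces to a finite one. Finally, our proofs use that the outer and inner variables are independent. They do not give an exact criterion for the projected sequential-merge inequalities of Dey and Richard, in which the same row is used twice.
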